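# Global Stackelberg Pricing to $n$-Bit Accuracy in Polynomial Time for RF-Powered Backscatter Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sensing, pricing and time scheduling game that Wang, Hoang, Niyato, Wang and Kim introduced for RF-powered backscatter cognitive radio networks. Their method seeks a local Stackelberg equilibrium and has no overall running-time bound. We give a global, polynomial-time guarantee. Suppose that there are at least two secondary transmitters, that the miss-detection limit is below $1/2$, and that we are given a sensing time, shorter than the slot, that meets this limit. Then a deterministic algorithm finds an exactly feasible strategy whose revenue is at least $1-2^{-n}$ times the global supremum. Its running time is polynomial in $n$ and in the length of the rational input. The guarantee refers to exact follower equilibria, and it holds separately for optimistic, pessimistic and socially optimal equilibrium selection. The proof uses explicit formulas for the extreme revenues over the follower equilibria, which, contrary to an earlier claim, need not be unique. Examples show that a local equilibrium can earn an arbitrarily small share of the optimum, and that the revenue can be discontinuous at every global equilibrium.

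## I. Introduction

An RF-powered Cognitive Radio (CR) network depends on the Primary Transmitter (PT) for both energy and spectrum. A Secondary Transmitter (ST) charges while the channel is busy and sends while it is idle. Ambient backscatter [2] lets the ST also send during the busy period, at the cost of the energy it could have collected [3]. Several STs therefore compete for two resources, backscatter time and active transmission time.

Wang et al. [1] modeled this competition as a Stackelberg game. A Secondary Gateway (SG) chooses a sensing time, a detection threshold and an interference price, and the STs then divide the slot among themselves. The main result of [1] is that a Stackelberg Equilibrium (SE) exists and that a directional ascent method converges to a local SE. The complexity of that method is left undetermined, with a reference to the NP-hardness of bilevel programming.

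In this paper, we replace the local guarantee by a global one and bound its cost in bit operations. Three features of the game make this difficult. The revenue has many local maxima. It depends on $K$ implicitly defined transcendental functions, one for each ST. Finally, it can jump at the optimum, so a small numerical error can cause a large loss.

### A. Related Work

*1) Scheduling and Pricing in RF-Powered Networks:* Ju and Zhang [5] reduced harvest-then-transmit scheduling to a scalar equation, and our Lemma 1 is a reduction of that kind. In [4], a gateway prices the backscatter time of an ST. The closest work to ours is [1], whose model we keep. Later, Nguyen et al. [6] studied a related energy-trading game, and their algorithms also reach local SEs. We know of no earlier algorithm with a global guarantee for the game of [1].

*2) Stackelberg Games with Shared Constraints:* Games with shared constraints often have a continuum of equilibria, many of them inefficient [7], [8]. Jo, Yu and Park [9] gave an implicit gradient method for such Stackelberg games, with a time bound polynomial in the number of followers. They assume a strongly monotone follower game with a unique variational equilibrium, which fails here (Proposition 2). Having few leader variables does not by itself help: Sugishita and Carvalho [10] proved that linear bilevel programming is NP-complete with one upper-level variable.

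*3) Global Optimization in Fixed Dimension:* Vigneron [11] optimized sums of algebraic functions in time polynomial in the reciprocal of the error, which is exponential in the number of accuracy bits. Replacing analytic functions by piecewise algebraic ones to obtain high precision is a known idea [12], [13]. We use it together with cylindrical algebraic decomposition [16], [17]. Perturbing an offer to make a follower's preference strict is also known, from leadership games [14] and contract design [15]. Our work is to make these ideas apply uniformly to the exact equilibria of this game.

### B. Contributions and Paper Organization

Our main result is Theorem 3. Under the conditions in the abstract, it attains the global optimal revenue to $n$ bits in polynomial time, for each of three selection rules. It rests on Theorem 1, which gives the smallest and largest equilibrium use of the channel. Theorem 1 also shows that the uniqueness assertion in [1, Theorem 3] is incorrect. Since the existence proof in [1] uses that assertion, we prove existence afresh in Theorem 2.

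Section II recalls the model, and Section III analyzes the game. Section IV presents the global algorithm and a distributed scheduling method. Section V gives two examples, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

There are one PT, one SG and $K$ STs. In a slot of length $T$, the channel is idle with probability $p_0$ and busy with probability $p_1=1-p_0$.

### A. Spectrum Sensing

The SG senses for time $\tau^s$ with threshold $\epsilon$. Let $W$ be the bandwidth, $\xi^2$ the noise power and $\gamma$ the primary signal-to-noise ratio. Put

$$
\lambda=\sqrt{W\tau^s/2},\qquad z_0=\lambda\Big(\frac{\epsilon}{\xi^2}-1\Big),\qquad z_1=\lambda\Big(\frac{\epsilon}{(1+\gamma)\xi^2}-1\Big).
$$

Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$. The false-alarm probability is $Q(z_0)$, and the miss-detection probability is $\Phi(z_1)$. A sensing pair is *feasible* if

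$$
0\le\tau^s\le T,\qquad \underline\epsilon\le\epsilon\le\overline\epsilon,\qquad \Phi(z_1)\le\overline p^m. \tag{1}
$$

We write

$$
L=T-\tau^s,\quad a_i=p_i\Phi(z_i),\quad a=a_0+a_1,\quad q=p_1-a_1,\quad \underline q=p_1(1-\overline p^m).
$$

Thus $0<a\le1$, and $q\ge\underline q$ for feasible pairs.

### B. Transmission Based on Energy Harvesting and Backscattering

ST $k$ backscatters for time $Lb_k$, harvests for time $L(1-b_k)$ and transmits actively for time $Lt_k$. The model in [1] also permits shorter harvesting. Harvesting longer never hurts an ST and does not affect the others, so this option does not change the equilibrium values of $(b_k,t_k)$.

Let $E_k$ be the power that ST $k$ harvests from an active PT, and let $P^c$ be the circuit power. The transmit power is $P=qE_k(1-b_k)/t_k-P^c$. The expected backscatter rate is $q\overline r_k^b$, and the expected active rate is

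$$
\kappa_kW\sum_{i=0}^1a_i\log_2(\omega+g_{ki}P).
$$

Here $\kappa_k$ is an efficiency, and $g_{k0},g_{k1}$ are the gain-to-noise ratios without and with primary interference. The choice $\omega=1-P^c$ gives [1, Eq. (6)], and $\omega=1$ gives the usual Shannon rate.

Put $m_k=\underline qE_k/P^c$. A schedule $\mathbf s=(b_k,t_k)_{k=1}^K$ is *feasible* if it satisfies the private and shared constraints

$$
b_k\ge0,\quad 0\le t_k\le m_k(1-b_k),\qquad \sum_k b_k\le1,\qquad D:=\sum_k t_k\le1. \tag{2}
$$

We call $D$ the *load*.

**Assumption 1.** All parameters are positive, $\omega\le1$, $K\ge2$ and $\overline p^m<1/2$. A number $\tau_0<T$ is given for which $(\tau_0,\underline\epsilon)$ is feasible.

Such a $\tau_0$ exists whenever some feasible pair leaves time for transmission. Assumption 1 is in force throughout.

In statements about complexity, all parameters, including $\tau_0$, are rational and have total bit length $\ell$. A positive quantity is *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}(\ell)}$, for a polynomial independent of the instance. We write $O^*(x)$ for a quantity whose absolute value is at most a moderate multiple of $x$.

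## III. Stackelberg Game for Time Resource Allocation

### A. Stackelberg Game Formulation

The STs value a bit at $\nu$ and pay $\alpha\ge0$ per unit of expected collision time. We multiply all payoffs by $\ln2$ and put

$$
\beta=\alpha a_1\ln2,\qquad w_k=\nu\kappa_kW,\qquad c_k=\nu\overline r_k^b\ln2.
$$

Since $a_1>0$, we may describe the SG's strategy by $s_0=(\beta,\tau^s,\epsilon)$, with $\beta\ge0$ and (1). Its revenue is $L\beta D$. Define

$$
\rho_{ki}(P)=w_k\ln(\omega+g_{ki}P),\qquad \rho_k=a_0\rho_{k0}+a_1\rho_{k1},
$$

$$
F_k(u)=u\,\rho_k(qE_k/u-P^c)\quad(0<u\le m_k),\qquad F_k(0)=0.
$$

The payoff of ST $k$ is $L\theta_k$, where

$$
\theta_k(b,t)=qc_kb+(1-b)F_k\Big(\frac t{1-b}\Big)-\beta t,\qquad \theta_k(1,0)=qc_k.
$$

The *welfare* is $\phi_\beta=\sum_k\theta_k$.

**Definition 1 (Follower Sub-game NE).** A feasible schedule is a Nash Equilibrium (NE) if no ST can increase $\theta_k$ by a unilateral change that preserves (2).

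**Definition 2 (Selection Rules and SE).** Let $D^{\rm opt}$ and $D^{\rm pes}$ be the largest and smallest loads of an NE. Let $D^{\rm soc}$ be the largest load of a feasible schedule of maximum welfare. For $\star\in\{{\rm opt},{\rm soc},{\rm pes}\}$, put

$$
\theta_0^\star(s_0)=L\beta D^\star,\qquad \Theta^\star=\sup_{s_0}\theta_0^\star(s_0).
$$

A global (local) maximizer of $\theta_0^\star$, with a corresponding schedule, is a global (local) SE under rule $\star$.

The three rules cover the natural readings of [1, Definition 3]. Welfare maximizers are the equilibria with common multipliers considered in [1, Lemma 4].

### B. Analysis of the Follower Sub-game

We regard the data of each ST as functions on the set

$$
\beta\ge0,\qquad 0\le a_0\le p_0,\qquad 0\le a_1\le p_1\overline p^m,\qquad a>0. \tag{3}
$$

When only $\beta$ is displayed, $a_0$ and $a_1$ are fixed. Put

$$
\psi_{ki}(P)=\rho_{ki}(P)-(P+P^c)\rho_{ki}'(P),\qquad \psi_k=a_0\psi_{k0}+a_1\psi_{k1}.
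$$

**Lemma 1.** The equation $\psi_k(P)=\beta$ has a unique positive root $P_k$. Define

$$
y_k=\frac{qE_k}{P_k+P^c},\quad u_k=\min\{m_k,y_k\},\quad v_k=F_k(u_k)-\beta u_k,\quad \Delta_k=qc_k-v_k.
$$

Then $u_k,v_k>0$ and $\partial_\beta\Delta_k=u_k$. The function $\theta_k$ is continuous and concave, and

$$
\theta_k(b,t)\le v_k+\Delta_kb,\quad\text{with equality exactly when } t=(1-b)u_k. \tag{4}
$$

Thus $u_k$ is the demand of ST $k$ for active time, and $\Delta_k$ is its gain from switching to backscatter.

**Lemma 2.** There is a moderate integer $\Lambda\ge2$, computable in polynomial time, such that the following hold on (3).

1. The numbers $m_k$, $qc_k$ and $y_k(0)$ lie in $[1/\Lambda,\Lambda]$. The $m_k$ have a common denominator at most $\Lambda$.
2. We have $1/(\Lambda a)\le-\partial_\beta\ln y_k\le\Lambda/a$ and $v_k\le\Lambda y_k$.
3. Where $a\ge a'>0$, the functions $u_k$ and $\Delta_k$ are Lipschitz in $(\beta,a_0,a_1)$ with constant $O^*(1/a')$.

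For real parameters, the same holds with constants depending on the instance, except for the statement about denominators.

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

We add an index $0$ for unused backscatter time, with $b_0=1-\sum_{k\ge1}b_k$ and $u_0=\Delta_0=0$. Put

$$
U=\sum_ku_k,\qquad D_j=\min\{1,U-u_j\},\qquad M=\arg\max_{0\le j\le K}\Delta_j.
$$

Let $J$ consist of all $k\ge1$ with $\Delta_k\ge0$, together with $0$ if every $\Delta_k\le0$. Then $M\subseteq J$. Let

$$
J^+=J\cup\{k\ge1:U-u_k\ge1\}.
$$

For a probability vector $\mathbf b=(b_0,\dots,b_K)$, let $\mathbf s(\mathbf b)$ be the schedule with $t_k=(1-b_k)u_k$. Its load is $\sum_jb_j(U-u_j)$. We write $\mathbf s^j$ for this schedule when $b_j=1$.

**Theorem 1.** Fix a strategy $s_0$.

1. If $\mathbf b$ is supported on $J$ and $\mathbf s(\mathbf b)$ has load at most $1$, then $\mathbf s(\mathbf b)$ is an NE. Every NE of load below $1$ has this form. If $U\le1$, every NE has this form.
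2. Welfare maximizers exist and are NEs. Their smallest load is $\min_{j\in M}D_j$.
3. The three loads of Definition 2 are

$$
D^{\rm pes}=\min_{j\in J}D_j,\qquad D^{\rm soc}=\max_{j\in M}D_j,\qquad D^{\rm opt}=\max_{j\in J^+}D_j. \tag{5}
$$

*Proof.* See Appendix B. ∎

For all large $\beta$, Lemma 2 gives $U<1$ and $J=\{1,\dots,K\}$. The NEs then form a simplex of dimension $K-1$. Hence every instance has prices at which the NE is not unique.

### C. Analysis of Stackelberg Equilibria

Theorem 1 gives $\Theta^{\rm pes}\le\Theta^{\rm soc}\le\Theta^{\rm opt}$. The next lemma confines all good strategies to a region of moderate size.

**Lemma 3.** There is a moderate integer $\Gamma$, computable in polynomial time, such that $\Theta^{\rm pes}\ge1/\Gamma$ and

$$
\theta_0^{\rm opt}(s_0)\ge\tfrac12\Theta^{\rm pes}\quad\Longrightarrow\quad \beta,a,L\ge1/\Gamma\ \text{ and }\ \beta\le\Gamma.
$$

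*Proof.* At $\tau^s=0$ the miss-detection probability is $1/2$. By continuity, it equals $\overline p^m$ at some $(\tau^s,\underline\epsilon)$ with $\tau^s\le\tau_0$. There $a\ge p_1\overline p^m$. At $\beta=a/\Lambda$, Lemma 2 gives $u_k\ge1/(3\Lambda)$ for all $k\ge1$. Since $K\ge2$, every $D_j$ is at least $1/(3\Lambda)$. Therefore

$$
\Theta^{\rm pes}\ge(T-\tau_0)p_1\overline p^m/(3\Lambda^2).
$$

For every strategy, Lemma 2 also gives

$$
\theta_0^{\rm opt}\le L\beta\min\{1,K\Lambda e^{-\beta/(\Lambda a)}\}\le\min\{T\beta,\ LK\Lambda^2a,\ 2TK\Lambda^3/\beta\}. \tag{6}
$$

Comparing the two bounds proves the lemma. ∎

**Theorem 2.** A global SE exists under the optimistic rule and under the social rule.

*Proof.* The conditions $j\in J^+$ and $j\in M$ define closed sets of strategies, and $L\beta D_j$ is continuous and nonnegative. By (5), both revenues are upper semicontinuous. The feasible sensing pairs form a compact set, and by (6) the revenues tend to zero uniformly as $\beta\to\infty$. Their positive suprema are therefore attained. ∎

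Under the pessimistic rule the supremum need not be attained (Proposition 2).

## IV. Computing a Globally Near-Optimal Strategy

### A. Global Search Method

We first relax the comparisons in (5). We then show that a small change of price turns a relaxed solution into a guarantee about exact equilibria.

**Definition 3.** For $\zeta\ge0$, an index $j\in\{0,\dots,K\}$ is *$\zeta$-admissible* for a rule if the corresponding condition holds.

- **Social rule:** $\Delta_j\ge\Delta_k-\zeta$ for all $0\le k\le K$.
- **Pessimistic rule:** every $k\ge1$ satisfies $\Delta_k\le\zeta$ or $u_k\le u_j+\zeta$.
- **Optimistic rule:** at least one of the following clauses holds.
  - (O1) $j\ge1$ and $\Delta_j\ge-\zeta$.
  - (O2) $j\ge1$ and $U-u_j\ge1-\zeta$.
  - (O3) $j=0$ and $\Delta_k\le\zeta$ for all $k$.

By (5), there is always a $0$-admissible $j$ with $D^\star=D_j$. For the pessimistic rule, take $j\in J$ with the largest $u_j$.

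**Lemma 4 (Price Adjustment).** Fix a feasible sensing pair. Let $0<\eta<1/(2\Lambda^2)$ and $\beta\ge\eta$, and suppose that $j$ is $\eta^2$-admissible at $\beta$. Put $\beta'=\beta+\eta$ if clause (O1) is used, and $\beta'=\beta-\eta$ in all other cases. Then

$$
D^\star(\beta')\ge D_j(\beta)-\Lambda\eta/a.
$$

For the social rule, this bound holds for the load of every feasible schedule whose welfare at $\beta'$ is within $\eta^2$ of the maximum.

*Proof.* See Appendix C. ∎

Next we remove the transcendental functions. A *piecewise rational* function of at most three variables is given by a list of integer polynomials and a table. For each sign vector that the list takes, the table gives a quotient of integer polynomials, read as $0$ where its denominator vanishes. Polynomials are stored with all their coefficients. We use the following standard result.

**Fact 1** ([16], [17, Ch. 11]). Given a list of integer polynomials in three variables, one can list in polynomial time all sign vectors that it takes on $\mathbb R^3$, with a real algebraic sample point for each. A sample point can be approximated to $N$ bits in time polynomial in $N$ and the input length.

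Let $\mathcal B$ be the convex subset of (3) on which $\beta\le2\Gamma$ and $a\ge1/(4\Gamma)$.

**Lemma 5 (Surrogates).** In time polynomial in $\ell$ and $N$, one can construct piecewise rational functions $\widetilde\Phi:\mathbb R\to[0,1]$, $\widetilde u_k$ and $\widetilde\Delta_k$. They are within $2^{-N}$ of $\Phi$ on $\mathbb R$, and of $u_k$ and $\Delta_k$ on $\mathcal B$.

*Proof.* See Appendix D. ∎

The algorithm uses the coordinates $(\beta,\lambda,\epsilon)$, in which $z_0$, $z_1$ and $L=T-2\lambda^2/W$ are polynomials.

> **Algorithm 1: Global search for the SG's strategy**
>
> **Input:** an instance, a rule $\star$ and an integer $n\ge1$. Set $\eta=2^{-n-\mathrm{poly}(\ell)}$, for a sufficiently large fixed polynomial.
>
> 1. Construct surrogates with error $\eta^4$. Put $\widetilde a_i=p_i\widetilde\Phi(z_i)$. Evaluate $\widetilde u_k,\widetilde\Delta_k$ at $(\beta,\widetilde a_0,\widetilde a_1)$, and form $\widetilde U,\widetilde D_j$ from them, with $\widetilde u_0=\widetilde\Delta_0=0$.
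> 2. Let $\mathcal X$ be the set defined by $1/\Gamma\le\beta\le\Gamma$, $\lambda\ge0$, $\underline\epsilon\le\epsilon\le\overline\epsilon$, $L\ge1/(2\Gamma)$, $\widetilde a_0+\widetilde a_1\ge1/(2\Gamma)$ and $\widetilde\Phi(z_1)\le\overline p^m-\eta^4$.
> 3. Maximize $L\beta\widetilde D_j$, to additive error $\eta$, over points of $\mathcal X$ and indices $j$ that are $(\eta^2/2)$-admissible there for the surrogates. Use bisection on the value and Fact 1.
> 4. Round $\beta$ and $\lambda$ up, and $\epsilon$ down but not below $\underline\epsilon$, to rationals. Change each by at most $\eta^3$.
> 5. Apply the price change of Lemma 4 for the clause found in step 3. Return $(\beta',2\lambda^2/W,\epsilon)$.

**Theorem 3 (Main Theorem).** Consider a rational instance of length $\ell$ that satisfies Assumption 1. For each $\star\in\{{\rm opt},{\rm soc},{\rm pes}\}$ and $n\ge1$, Algorithm 1 is deterministic and uses a number of bit operations polynomial in $\ell$ and $n$. It returns a rational strategy $\widehat s_0=(\beta',\tau^s,\epsilon)$ that satisfies (1) exactly, with

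$$
\theta_0^\star(\widehat s_0)\ge(1-2^{-n})\,\Theta^\star. \tag{7}
$$

For the social rule, revenue at least $(1-2^{-n})\Theta^{\rm soc}$ is earned at every feasible schedule whose welfare is within $\eta^2$ of the maximum. In particular, it is earned at every welfare maximizer.

*Proof.* See Appendix E. ∎

**Remark.** The number $K$ of STs is part of the input. The original price is $\alpha=\beta'/(a_1\ln2)$. Lemma 4 also applies to any shift in $[\eta,2\eta]$, so $\alpha$ is needed only to polynomially many significant digits. The theorem approximates the optimal revenue, not the location of an exact SE. Algorithm 1 runs at the SG and needs the STs' parameters. Its polynomial has a large degree, and we make no claim about practical speed.

### B. Distributed Method for the Follower Sub-game

Every NE is a fixed point of the proximal responses in [1], so those iterations can stop at a schedule that is not socially optimal. The pessimistic case of Theorem 3 protects the SG whichever NE is reached. To approach a social optimum instead, the STs can use the following instance of dual decomposition [18].

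> **Algorithm 2: Distributed scheduling at a fixed $s_0$**
>
> In one round, the SG announces a trial price $\pi$, and each ST returns $u_k(\pi)$ and $\Delta_k(\pi)$. The SG forms $\mathbf s^j$ at that price for some $j\in M(\pi)$.
>
> 1. Try $\pi=\beta$. If the load is at most $1$, return that schedule.
> 2. Otherwise try $\overline\pi=\Lambda\ln(K\Lambda)$ and bisect $[\beta,\overline\pi]$. Keep the load above $1$ at the lower endpoint and at most $1$ at the upper endpoint.
> 3. When the interval has length at most $\zeta$, return the convex combination of the two endpoint schedules that has load $1$.

**Theorem 4.** Let $0<\zeta<1$, and suppose that the STs' replies are exact. Algorithm 2 uses at most $2+\lceil\log_2(\overline\pi/\zeta)\rceil$ rounds. It returns a feasible schedule in which at most two STs backscatter and the welfare is within $\zeta$ of the maximum.

*Proof.* See Appendix F. ∎

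With $\zeta=\eta^2$, this schedule earns the revenue promised by the social case of Theorem 3.

## V. Analytical Examples

The first example shows that a local guarantee gives no approximation ratio, even where the follower NE is unique.

**Proposition 1.** For every $K\ge2$ and $\mu_0>0$, there is a rational instance with at least $K$ local SEs such that:

- the follower NE is unique near each of them, so the three rules agree there;
- $K-1$ of them earn at most $\mu_0\Theta^{\rm pes}$.

The second example shows why the price adjustment is needed.

**Proposition 2.** There is an instance with two identical STs and real parameters in which $\Theta^{\rm pes}=\Theta^{\rm soc}=\Theta^{\rm opt}$, but no pessimistic global SE exists. At every optimistic or social global SE, the welfare maximizers form a triangle, and one of them yields only half of the optimal revenue. An arbitrarily small price increase also loses about half of the revenue.

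*Proof of Propositions 1 and 2.* See Appendix G. ∎

## VI. Conclusion

We have determined the extreme follower reactions in the game of [1] and shown that, under Assumption 1, the SG can attain its global optimal revenue to $n$ bits in polynomial time. The result holds for optimistic, pessimistic and socially optimal reactions, although the revenue may be discontinuous and have many poor local maxima. Whether the same guarantee is possible in time nearly linear in $K$ remains open.

## Appendix A: Proof of Lemmas 1 and 2

*1) Proof of Lemma 1:* Put $\sigma_{ki}=\omega/g_{ki}$ and $x=P+P^c$. Then

$$
\psi_{ki}(P)=w_k\Big[\ln(\omega+g_{ki}P)-\frac{x}{P+\sigma_{ki}}\Big],\qquad \psi_{ki}'(P)=\frac{w_kx}{(P+\sigma_{ki})^2}. \tag{8}
$$

Thus $\psi_k$ is strictly increasing, is negative at $0$, and tends to infinity. This gives the root $P_k$.

We have $F_k'(u)=\psi_k(qE_k/u-P^c)$, and $F_k(u)\to0$ as $u\to0$. Hence $F_k$ is continuous and strictly concave, and $u_k>0$ is the unique maximizer of $F_k(u)-\beta u$ on $[0,m_k]$. It follows that $v_k>0$ and, by the envelope theorem, $\partial_\beta v_k=-u_k$.

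The function $\theta_k$ is a perspective of $F_k$ plus a linear function, so it is continuous and concave. Maximizing it over $t$ gives (4). ∎

*2) Proof of Lemma 2:* All constants below are explicit, so a fixed bound of the form $2^{\mathrm{poly}(\ell)}$ serves as $\Lambda$.

If $P\ge\max\{P^c,9/g_{k0},9/g_{k1}\}$, both brackets in (8) are positive. Hence $P_k(0)$ is below this bound, and $y_k(0)$ is moderate. The rest of part 1 follows from the input length.

For $P\ge0$, the ratio $x/(P+\sigma_{ki})$ lies between $1$ and $P^c/\sigma_{ki}$. At $P=P_k$,

$$
-\partial_\beta\ln y_k=\frac1{x\psi_k'(P)}=\Big[w_k\sum_ia_i\Big(\frac{x}{P+\sigma_{ki}}\Big)^2\Big]^{-1}.
$$

This gives the derivative bounds. In particular $u_k\to0$ as $\beta\to\infty$, and so $v_k\to0$. Therefore

$$
v_k(\beta)=\int_\beta^\infty u_k(\pi)\,d\pi\le\Lambda a\,y_k(\beta)\le\Lambda y_k(\beta).
$$

For part 3, note that $|\ln(\omega+g_{ki}P)|\le|\ln\omega|+g_{ki}P$. Thus $\rho_{ki}/x$, $\rho_{ki}'$ and $\psi_{ki}/x$ are $O^*(1)$ for all $P\ge0$. Implicit differentiation at the root gives

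$$
\partial_\beta\frac1x=-\frac1x\cdot\frac1{x\psi_k'},\qquad \partial_{a_i}\frac1x=\frac{\psi_{ki}}x\cdot\frac1{x\psi_k'}.
$$

Both are $O^*(1/a)$, which proves the claim for $u_k=\min\{m_k,qE_k/x\}$.

Finally, fix $u\in(0,m_k]$ and put $x=qE_k/u$. Treating $q$ as a separate variable, the derivatives of $F_k(u)-\beta u$ in $a_i$, $q$ and $\beta$ are $qE_k\rho_{ki}/x$, $E_k\rho_k'$ and $-u$. They are $O^*(1)$ uniformly in $u$. Hence the maximum $v_k$ is Lipschitz with such a constant, and so is $\Delta_k$. ∎

## Appendix B: Proof of Theorem 1

*1) Equilibria of load below one:* Delete the constraint $D\le1$. ST $k$ may then choose any $b\in[0,b_k+b_0]$. By (4), its strategy is a best response exactly when $t_k=(1-b_k)u_k$ and

$$
b_k>0\Rightarrow\Delta_k\ge0,\qquad b_0>0\Rightarrow\Delta_k\le0.
$$

These conditions hold for all $k$ exactly when the schedule is $\mathbf s(\mathbf b)$ with $\mathbf b$ supported on $J$. If its load is at most $1$, it remains an NE when the constraint is restored. Conversely, at an NE with $D<1$ the constraint is inactive, and by concavity it may be deleted.

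*2) Equilibria of load one:* An ST can always reduce $t_k$. By (4) and concavity, every NE therefore has $t_k\le(1-b_k)u_k$. At load $1$ this gives

$$
1\le\sum_{j=0}^Kb_j(U-u_j). \tag{9}
$$

Moreover, $b_0>0$ implies $0\in J$. Indeed, if $\Delta_k>0$, then $(1,0)$ is the unique maximizer of $\theta_k$ under the private constraints. If $b_0>0$, a small move of ST $k$ toward $(1,0)$ is feasible, and by concavity it is strictly improving.

If $U\le1$, these inequalities force $b_0=1$ and $t_k=u_k$ for all $k$. This completes part 1.

*3) Welfare maximizers:* They exist by compactness. They are NEs because an improving unilateral change increases the welfare.

Consider the *relaxed problem* of maximizing the welfare without the constraint $D\le1$. By (4), its value is $\sum_kv_k+\max_j\Delta_j$, and its maximizers are the $\mathbf s(\mathbf b)$ with $\mathbf b$ supported on $M$. Their loads fill the interval between the smallest and largest values of $U-u_j$, $j\in M$.

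If this interval meets $[0,1]$, the welfare maximizers are the relaxed maximizers of load at most $1$. Otherwise every welfare maximizer has load $1$, since one of smaller load would be a local, and hence global, relaxed maximizer. In both cases the extreme loads are $\min_{j\in M}D_j$ and $\max_{j\in M}D_j$.

*4) The smallest equilibrium load:* By step 1, every NE has load at least $\min_{j\in J}D_j$. If this number is below $1$, some $\mathbf s^j$ attains it. Otherwise every NE attains it.

*5) The largest equilibrium load:* By step 1, an NE of load below $1$ has load at most $\max_{j\in J}D_j$. For an NE of load $1$, inequality (9) gives a $j$ with $b_j>0$ and $U-u_j\ge1$. This $j$ lies in $J^+$, by step 2 if $j=0$. Hence $D^{\rm opt}\le\max_{j\in J^+}D_j$.

It remains to attain $D_j$ for each $j\in J^+$. There are three cases.

- If $U-u_j<1$, then $j\in J$, and $\mathbf s^j$ is an NE.
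- If $U-u_j\ge1$ and $j=0$, then $0\in M$, and step 3 gives an NE of load $1$.
- If $U-u_j\ge1$ and $j\ge1$, put $(b_j,t_j)=(1,0)$, and put $b_k=0$ and $t_k=u_k/(U-u_j)$ for $k\ne j$. Both resources are exhausted, so no ST can increase either coordinate. No decrease helps, because $c_j>0$ and $t_k\le u_k$. This is an NE of load $1$. ∎

## Appendix C: Proof of Lemma 4

*1) Two implications:* If $\Delta_k\le1/(2\Lambda)$, Lemma 2 gives $v_k\ge1/(2\Lambda)$, and hence $\partial_\beta\Delta_k=u_k\ge1/(2\Lambda^2)$. Since $\eta^2<\eta/(2\Lambda^2)\le1/(2\Lambda)$, we obtain, for $k\ge1$,

$$
\Delta_k(\beta)\le\eta^2\ \Rightarrow\ \Delta_k(\beta-\eta)<0,\qquad \Delta_k(\beta)\ge-\eta^2\ \Rightarrow\ \Delta_k(\beta+\eta)>0. \tag{10}
$$

For the second implication, if $\Delta_k(\beta+\eta)\le0$, the slope bound would hold throughout $[\beta,\beta+\eta]$, giving a contradiction.

*2) Social rule:* At $\beta$, the schedule $\mathbf s^j$ is within $\eta^2$ of the relaxed optimum of Appendix B. Let $\mathbf s$ be feasible, with welfare at $\beta'$ within $\eta^2$ of the maximum, and suppose that its load $D$ is below $D_j(\beta)$.

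The segment from $\mathbf s$ to $\mathbf s^j$ contains a schedule $\mathbf s'$ of load $D_j(\beta)\le1$, which is therefore feasible. By concavity, $\phi_\beta(\mathbf s')\ge\phi_\beta(\mathbf s)-\eta^2$. Lowering the price by $\eta$ adds $\eta$ times the load to the welfare. Hence

$$
\eta^2\ge\phi_{\beta'}(\mathbf s')-\phi_{\beta'}(\mathbf s)\ge-\eta^2+\eta\big(D_j(\beta)-D\big).
$$

Thus $D\ge D_j(\beta)-2\eta$, and $2\le\Lambda/a$.

*3) Pessimistic rule:* Let $i\in J(\beta')$. If $i\ge1$, then (10) gives $\Delta_i(\beta)>\eta^2$, so $u_i(\beta)\le u_j(\beta)+\eta^2$. This inequality also holds for $i=0$. Every demand is nonincreasing in the price, so

$$
D_i(\beta')\ge D_i(\beta)\ge D_j(\beta)-\eta^2.
$$

Now apply (5).

*4) Optimistic rule:* Under (O1), implication (10) gives $j\in J(\beta')$. By Lemma 2,

$$
D_j(\beta')\ge e^{-\Lambda\eta/a}D_j(\beta)\ge D_j(\beta)-\Lambda\eta/a.
$$

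Under (O3), implication (10) gives $0\in J(\beta')$, and $D_0(\beta')\ge D_0(\beta)$.

Under (O2), we show that $U-u_j\ge1$ at $\beta'$, which gives $D^{\rm opt}(\beta')=1$. Let $C$ be the set of STs $k\ne j$ with $u_k(\beta')=m_k$. If $\sum_{k\in C}m_k\ge1$, we are done. Otherwise the common denominator in Lemma 2 gives $\sum_{k\in C}m_k\le1-1/\Lambda$.

The STs outside $C\cup\{j\}$ then have total demand at least $1/\Lambda-\eta^2\ge1/(2\Lambda)$ at $\beta$. Each of them satisfies

$$
u_k(\beta')=y_k(\beta')\ge(1+\eta/\Lambda)u_k(\beta).
$$

So $U-u_j$ increases by at least $\eta/(2\Lambda^2)>\eta^2$, as required. ∎

## Appendix D: Proof of Lemma 5

It suffices to obtain errors $O^*(2^{-N})$ for $N\ge5$, since we may increase $N$ by a polynomial in $\ell$.

*1) Closure properties:* Sums, minima and maxima of piecewise rational functions can be formed in time polynomial in their total size. To do so, merge their lists, add all denominators, and enumerate the sign vectors by Fact 1. For a sum, use a common denominator on each piece. Its degree is at most the sum of the degrees, so in three variables it has polynomial size. For a minimum or maximum, also add the numerators of all pairwise differences to the list.

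Products and quotients of two functions are handled in the same way. For a composition, substitute each piece of the inner functions into the outer list and table. We use these operations only to bounded depth.

*2) Elementary functions:* Approximate $\Phi(z)$ by $0$ for $z<-N$ and by $1$ for $z>N$. On $[-N,N]$, use its Taylor polynomial of degree $O(N^2)$, with $1/\sqrt{2\pi}$ rounded. Clip the result to $[0,1]$.

On $[2^l,2^{l+1}]$, the Taylor series of $\ln$ about the midpoint converges with ratio at most $1/3$. Rounding its constant term gives a piecewise polynomial approximation of $\ln$, with error $2^{-N}$, on any interval $[\omega,O^*(2^N)]$. Both constructions take polynomial time.

*3) Local inversion of $\psi_k$:* Fix $k$, and put

$$
\mu=\min\{P^c,\sigma_{k0},\sigma_{k1}\},\qquad C_l=\mu(1.01^l-1),\qquad R_l=(C_l+\mu)/10.
$$

Then $C_{l+1}=C_l+R_l/10$. Let $I$ be the first index with $C_I\ge2^N$. It is polynomially bounded. For $l<I$, define

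$$
G(z)=\frac{\psi_k(C_l+R_lz)-\psi_k(C_l)}{R_l\psi_k'(C_l)}.
$$

This function is holomorphic near the closed unit disc. By (8), on that disc $G'(z)$ is a convex combination of two numbers of the form $(1+\delta_1)/(1+\delta_2)^2$, with $|\delta_1|,|\delta_2|\le1/10$. Each differs from $1$ by at most $0.31/0.81<1/2$. Therefore

$$
|G'(z)-1|\le\tfrac12,\qquad |G(z)-z|\le\tfrac12|z|. \tag{11}
$$

By Rouché's theorem, for $|Y|<1/2$ the equation $G(z)=Y$ has exactly one root $H(Y)$ in the open unit disc. The function $H$ is holomorphic, and it is real for real $Y$.

Cauchy's estimates bound its $h$th Taylor coefficient by $2^h$. If $H_N$ denotes its Taylor polynomial of degree $N$, then

$$
|H(Y)-H_N(Y)|\le2^{-N},\qquad |H'(Y)|\le4\qquad(|Y|\le1/4). \tag{12}
$$

These bounds are uniform in $a_0$ and $a_1$.

Put $\vartheta=a_0\psi_{k0}'(C_l)/\psi_k'(C_l)$, a rational function of $(a_0,a_1)$. By (8), the Taylor coefficients of $G$ up to degree $N$ are affine in $\vartheta$, with rational coefficients of polynomial length. Lagrange inversion gives the $h$th coefficient of $H$ as

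$$
\frac1h\,[z^{h-1}]\sum_{r=0}^{h-1}\binom{-h}{r}\Big(\frac{G(z)}z-1\Big)^r.
$$

Thus $H_N$ is a polynomial in $(Y,\vartheta)$ with rational coefficients, computable in polynomial time.

*4) Approximation of the root:* Define

$$
Y_l=\frac{\beta-\psi_k(C_l)}{R_l\psi_k'(C_l)}.
$$

Replace each constant $\psi_{ki}(C_l)$ by a rational number within $2^{-N}R_l\psi_{ki}'(C_l)$ of it. This gives a rational function $\widetilde Y_l$ of $(\beta,a_0,a_1)$ with $|\widetilde Y_l-Y_l|\le2^{-N}$.

Select the first $l<I$ with $|\widetilde Y_l|\le1/5$. This choice is determined by signs of linear polynomials. If $P_k\in[C_l,C_{l+1}]$, then (11) gives $|Y_l|\le3/20$, so that index passes the test. Hence, if no index passes, then $P_k>2^N$. In that case $u_k$ and $v_k$ are $O^*(2^{-N})$ by Lemma 2, and we set $\widetilde u_k=\widetilde v_k=0$.

Otherwise $|Y_l|\le1/4$ for the selected index. Since $\psi_k$ is increasing on $(-\mu,\infty)$, we have $P_k=C_l+R_lH(Y_l)$. Put

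$$
x=P_k+P^c,\qquad \widetilde x=C_l+R_lH_N(\widetilde Y_l)+P^c.
$$

By (12), $|\widetilde x-x|\le5R_l2^{-N}$. Also $x\ge9R_l$, so the relative error is at most $2^{-N}$.

*5) Approximation of $u_k$ and $\Delta_k$:* Put

$$
X=\max\{x,qE_k/m_k\},\qquad \widetilde X=\max\{\widetilde x,qE_k/m_k\}.
$$

Both numbers lie in $[P^c,O^*(2^N)]$, and their relative difference is at most $2^{-N}$. We have $u_k=qE_k/X$ and $v_k=V(X)$, where

$$
V(X)=qE_k\,\frac{\rho_k(X-P^c)-\beta}{X}.
$$

On $\mathcal B$, the bounds of Appendix A give, for every $X\ge P^c$,

$$
XV'(X)=qE_k\,\frac{\beta-\psi_k(X-P^c)}X=O^*(1).
$$

Set $\widetilde u_k=qE_k/\widetilde X$. Obtain $\widetilde v_k$ from $V(\widetilde X)$ by using the logarithm of step 2. Both errors are $O^*(2^{-N})$.

Finally, round $c_k$ to a rational $\widetilde c_k$ within $2^{-N}$, and put $\widetilde\Delta_k=q\widetilde c_k-\widetilde v_k$. By step 1, these functions are piecewise rational and are constructed in polynomial time. ∎

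## Appendix E: Proof of Theorem 3

The constants hidden in $O^*$ below do not depend on $\eta$. We choose the polynomial in the definition of $\eta$ large enough to dominate all of them.

*1) Effect of small changes:* At every point of $\mathcal X$, the triple $(\beta,\widetilde a_0,\widetilde a_1)$ lies in $\mathcal B$. Also $L>0$, so $\lambda=O^*(1)$. The functions $L,a_0,a_1$ have moderate Lipschitz constants in $(\lambda,\epsilon)$ on this range.

Consider a feasible strategy whose triple $(\beta,a_0,a_1)$ lies in $\mathcal B$, and a point of $\mathcal X$ at distance $O^*(\eta^3)$ from it. By Lemmas 2 and 5, the true values of $u_k,\Delta_k,U$ and $L\beta D_j$ at the first point differ from the surrogate values at the second by $O^*(\eta^3)$. Passing from either point to the other therefore:

- increases the tolerance in Definition 3 by at most $\eta^2/2$, with the same clause; and
- changes the objective by at most $\eta$.

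*2) The search problem contains a good point:* Take a strategy with $\theta_0^\star\ge\Theta^\star-\eta$ and a $0$-admissible $j$ with $D^\star=D_j$. By Lemma 3, it satisfies $\beta,a,L\ge1/\Gamma$ and $\beta\le\Gamma$.

Let $z^*=Q^{-1}(\overline p^m)$. Then $z^*\ge1/2-\overline p^m>0$, and feasibility means $z_1\le-z^*$. Multiply $\lambda$ by $1+\eta^3$. Since $Q(z+h)\le e^{-zh}Q(z)$ for $z,h\ge0$, the new point satisfies

$$
\Phi(z_1)\le e^{-\eta^3(z^*)^2}\,\overline p^m\le\overline p^m-2\eta^4.
$$

The values of $L$ and $a$ change by $O^*(\eta^3)$, so the new point belongs to $\mathcal X$. By step 1, the index $j$ is $(\eta^2/2)$-admissible there for the surrogates, with objective at least $\Theta^\star-2\eta$. The search therefore finds a point with objective at least $\Theta^\star-3\eta$.

*3) Rounding:* Every point of $\mathcal X$ satisfies $\Phi(z_1)\le\overline p^m<1/2$. Hence $\epsilon<(1+\gamma)\xi^2$, and increasing $\lambda$ or decreasing $\epsilon$ can only decrease $z_1$.

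After rounding, we still have $L>0$, $a\ge1/(4\Gamma)$ and $1/\Gamma\le\beta\le2\Gamma$. The rounded point thus satisfies (1) exactly. By step 1, the index $j$ is $\eta^2$-admissible there for the true functions, and

$$
L\beta D_j\ge\Theta^\star-4\eta.
$$

*4) Price adjustment:* Lemma 4 now gives

$$
\theta_0^\star(\widehat s_0)\ge L(\beta-\eta)(D_j-4\Gamma\Lambda\eta)\ge\Theta^\star-O^*(\eta).
$$

Since $\Theta^\star\ge1/\Gamma$, the choice of $\eta$ yields (7). The last sentence of Lemma 4 gives the stronger statement for the social rule.

*5) Running time:* By Lemma 5 and the closure properties in Appendix D, all functions in the search are piecewise rational in $(\beta,\lambda,\epsilon)$ and have size polynomial in $\ell$ and $n$.

For each of the $K+1$ indices, the existence of an admissible point with objective at least a given rational number is a Boolean condition on the signs of such functions. Fact 1 decides it and supplies a sample point, whose sign vector identifies a valid clause. The objective is at most $T\Gamma$, so bisection needs $O(\log(T\Gamma/\eta))$ steps. Fact 1 also performs the rounding in polynomial time. ∎

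## Appendix F: Proof of Theorem 4

The schedule formed at price $\pi$ solves the relaxed problem of Appendix B at that price. If the algorithm stops in its first step, its output is therefore optimal.

Otherwise, Lemma 2 gives $U\le1$ at every price at least $\overline\pi$. Hence $\beta<\overline\pi$, and the bisection is well defined and has the stated length.

Let the final prices be $\pi^-<\pi^+$, with schedules $\mathbf s^\pm$ and loads $D^->1\ge D^+$. Let $\vartheta^\pm$ be the weights of the returned combination. It satisfies (2), and at most two STs backscatter in it. For any feasible $\mathbf s$, the optimality of $\mathbf s^\pm$ at $\pi^\pm\ge\beta$ gives

$$
\phi_\beta(\mathbf s)\le\phi_\beta(\mathbf s^\pm)+(\pi^\pm-\beta)(1-D^\pm).
$$

Average these two inequalities with weights $\vartheta^\pm$. By concavity, the first terms average to at most the welfare of the output. The second terms average to

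$$
\vartheta^+(1-D^+)(\pi^+-\pi^-)\le\zeta.\qquad∎
$$

## Appendix G: Proof of Propositions 1 and 2

Fix rational network parameters and a reference ST with data $w,E,g_0,g_1$, where $E$ is small enough that $m\le1/4$. Let $u$ and $v$ be its functions from Lemma 1. Put $f=L\beta u$, and let $f^*>0$ be its maximum over the SG's strategies. Lemma 2 gives

$$
0\le f\le T\Lambda\beta e^{-\beta/\Lambda}. \tag{13}
$$

We suppress the sensing pair in the notation.

*1) Proof of Proposition 1:* By (13), choose $0<\beta_1<\beta_2$ so that $f\le f^*/2$ whenever $\beta\notin(\beta_1,\beta_2)$. For a small rational $\mu>0$, give ST $k$ the reference gains and

$$
w_k=\mu^kw,\qquad E_k=\mu^{2(K-k)}E.
$$

Then $u_k(\beta)=\mu^{2(K-k)}u(\beta/\mu^k)$ and $U<1$. By compactness, we can choose positive rational backscatter rates so small that every $\Delta_k$ is negative whenever $\beta\le\beta_2$. In that range, Theorem 1 gives a unique NE, with revenue

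$$
\sum_{k=1}^K\mu^{2K-k}f(\beta/\mu^k).
$$

Fix $j\in\{1,\dots,K\}$, and consider $\beta=\mu^jz$ with $z\in[\beta_1,\beta_2]$. The revenue divided by $\mu^{2K-j}$ is

$$
\sum_k\mu^{j-k}f(\mu^{j-k}z).
$$

By (13), every term with $k\ne j$ tends to zero as $\mu\to0$, uniformly in $z$ and the sensing pair.

For small $\mu$, the maximum over this price range and all feasible sensing pairs is therefore attained with $z\in(\beta_1,\beta_2)$. It is a local SE with revenue $\mu^{2K-j}(f^*+o(1))$. The $K$ price ranges are disjoint, and the revenues for $j<K$ are at most $\mu+o(\mu)$ times the revenue for $j=K$. The latter is at most $\Theta^{\rm pes}$. ∎

*2) Proof of Proposition 2:* Take two copies of the reference ST, so that $U<1$. Put $\chi=v/q$, which is continuous and strictly decreasing in $\beta$. Choose the backscatter rate so that

$$
c_1=c_2=c:=\max\{\chi:f\ge\tfrac34f^*\}.
$$

The maximum exists by (13). Theorem 1 gives three cases.

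- If $\chi>c$, the NE is unique and earns $2f<\frac32f^*$.
- If $\chi<c$, every NE earns $f\le f^*$.
- If $\chi=c$, then $J=M=\{0,1,2\}$. The welfare maximizers form a triangle, and their revenues fill $[f,2f]$.

From a point with $\chi=c$ and $\beta>0$, an arbitrarily small price reduction leads to the first case. Hence $f\le\frac34f^*$ at every point with $\chi=c$. By the definition of $c$, equality holds at some such point.

It follows that all three suprema equal $\frac32f^*$. The pessimistic supremum is not attained, and the other two are attained only in the third case. There, one welfare maximizer earns half of the optimum, and any price increase leads to the second case. ∎

## References

[1] W. Wang, D. T. Hoang, D. Niyato, P. Wang, and D. I. Kim, "Stackelberg game for distributed time scheduling in RF-powered backscatter cognitive radio networks," *IEEE Trans. Wireless Commun.*, vol. 17, no. 8, pp. 5606–5622, 2018. Statement numbers refer to arXiv:1804.02630.

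[2] V. Liu, A. Parks, V. Talla, S. Gollakota, D. Wetherall, and J. R. Smith, "Ambient backscatter: Wireless communication out of thin air," in *Proc. ACM SIGCOMM*, 2013.

[3] D. T. Hoang, D. Niyato, P. Wang, D. I. Kim, and Z. Han, "Ambient backscatter: A new approach to improve network performance for RF-powered cognitive radio networks," *IEEE Trans. Commun.*, vol. 65, no. 9, 2017.

[4] D. T. Hoang et al., "Overlay RF-powered backscatter cognitive radio networks: A game theoretic approach," in *Proc. IEEE ICC*, 2017.

[5] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, 2014.

[6] N.-T. Nguyen et al., "Time scheduling and energy trading for heterogeneous wireless-powered and backscattering-based IoT networks," arXiv:2005.14573, 2020.

[7] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

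[8] A. A. Kulkarni, "The efficiency of generalized Nash and variational equilibria," arXiv:1908.00702, 2019.

[9] J. Jo, J. Yu, and J. Park, "Computing algorithm for an equilibrium of the generalized Stackelberg game," arXiv:2306.05732, 2023.

[10] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126, 2025.

[11] A. Vigneron, "Geometric optimization and sums of algebraic functions," *ACM Trans. Algorithms*, vol. 10, no. 1, 2014.

[12] Y. Yomdin, "Semialgebraic complexity of functions," *J. Complexity*, vol. 21, 2005.

[13] A. Kawamura, N. Müller, C. Rösnick, and M. Ziegler, "Computational benefit of smoothness: Parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy," *J. Complexity*, vol. 31, 2015.

[14] B. von Stengel and S. Zamir, "Leadership games with convex strategy sets," *Games Econ. Behav.*, vol. 69, 2010.

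[15] P. Dütting, T. Roughgarden, and I. Talgam-Cohen, "The complexity of contracts," *SIAM J. Comput.*, vol. 50, no. 1, 2021.

[16] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," in *Automata Theory and Formal Languages*, LNCS 33, Springer, 1975.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] D. P. Palomar and M. Chiang, "A tutorial on decomposition methods for network utility maximization," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 8, 2006.
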